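# Efficient Pareto-Improving Pricing: When Equal Shares Are Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stock of a divisible good is split equally among finitely many agents. Can prices bring about the fully efficient allocation without making anyone worse off? With linear utility, the answer is known to be yes. I study diminishing marginal utility, under which every reallocation lowers average quality. Agents have utility $rv(q)-p$, with independent and identically distributed private types $r$ and no cap on $q$. Mechanisms must be Bayesian incentive-compatible and budget-balanced, and each agent's gain is evaluated conditional on his type. If risk tolerance $-v'/v''$ is concave with slope at least $1/2$, an efficient Pareto improvement exists for every population size, stock, and prior. Among smooth $v$ whose risk tolerance is unbounded at infinity, this condition is also necessary. With constant relative risk aversion $\gamma$, and any prior with a positive density on a compact interval, an efficient Pareto improvement exists if and only if $\gamma\le 2$.

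*JEL classification*: D82, D47, D63

*Keywords*: Pareto improvements, mechanism design, partnership dissolution, risk tolerance

## 1 Introduction

Water, bandwidth, floor space, and processing capacity are often handed out in equal shares. Equal shares waste value, because people differ in what they would pay for more. They are nevertheless hard to abandon if the alternative creates losers.

Kang and Dworczak (2026) show that losers can be avoided even under *friction*, their term for the property that every departure from equality lowers average quality. Under their axioms, three priority tiers can make everyone better off, and two cannot. The improvement they construct may be a small step away from equality. This leaves open whether the *whole* efficiency gain can be had on the same terms.

Without friction it can. Cramton, Gibbons, and Klemperer (1987) prove that equal partners with linear utility can always reallocate efficiently and voluntarily, whatever their number and their common type distribution. A general reason is that, with linear utility, an equal share is worth no more than a lottery over efficient allocations (Segal and Whinston, 2011). Friction is exactly the failure of this property.

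This paper determines when the conclusion survives friction. I use Kang and Dworczak's public-provision environment, with finitely many agents and no cap on individual quantities. An agent of type $r$ values $q$ units at $rv(q)$, where $v$ is smooth and strictly concave. Types are independent draws from a density on an interval. The designer seeks an efficient, Bayesian incentive-compatible, budget-balanced mechanism that every type weakly prefers, in expectation, to equal division.

The answer depends on *risk tolerance*, $T=-v'/v''$, which measures how strongly demand responds to a percentage change in price. There are two main results.

First, suppose that $T$ is concave and has slope at least $1/2$. Then the desired mechanism exists for every number of agents, every stock, and every prior. If $T$ is unbounded at infinity, no other $v$ has this property.

Second, under constant relative risk aversion $\gamma$, the population and the prior are irrelevant in both directions. The mechanism always exists if $\gamma\le2$ and never exists if $\gamma>2$. Thus an impossibility like that of Myerson and Satterthwaite (1983) can hold among ex ante identical agents with equal endowments, however many there are.

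For intuition, start from a continuum of agents. Competitive trade from equal shares is then efficient and harms no one, but the type who does not trade gains exactly zero. A finite population changes his position in two ways. He benefits from absorbing fluctuations in the others' demand, roughly in proportion to risk tolerance at the equal share. He must also help finance the payments that keep the others from manipulating the price, roughly in proportion to average risk tolerance at their dispersed quantities. Concavity of $T$ ranks these two effects. When $T$ is linear they cancel to leading order, and its slope decides the matter.

The proof does not use this approximation. It selects a least favorable prior and shows that a counterexample would remain one after fixing an agent at the highest type in its support. Induction on the number of uncertain agents then rules out counterexamples.

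Section 2 sets out the model, and Section 3 states and proves the main results. Section 4 treats waiting lines, two-person partnerships, and types that shift marginal utility rather than scale it. Section 5 concludes.

### 1.1 Related Literature

The question, the preferences, and the benchmark come from Kang and Dworczak (2026). They identify friction as what separates their setting from that of Gershkov and Schweinzer (2010), who show that a randomly ordered queue with linear waiting costs can be efficiently reordered without losers. The present paper combines the friction of the former with the efficiency requirement of the latter.

The closest general possibility results are those of Schweizer (2006) and Segal and Whinston (2011). Segal and Whinston show that participation can be secured against a suitably *randomized* status quo, and against its mean when utilities are *convex* in the allocation. With strictly concave utility, equal division is a strictly better outside option than their lottery, so that result does not apply. The impossibility theorem of Segal and Whinston (2016) does not apply either. It requires types whose participation leaves the efficient allocation unchanged, whereas here every type trades with probability one.

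McAfee (1991) and Lu and Robert (2001) study trade in divisible goods when an agent may end up on either side of the market. Salant and Siegel (2016) study the budget needed for efficient but costly reallocation between two players. Loertscher and Marx (2024) obtain possibility results on ownership structures, including with decreasing marginal values. I hold equal ownership fixed and characterize the utility functions for which it works under every prior. I am not aware of an earlier characterization of this kind.

Several tools are borrowed. Lemma 1 is the standard budget test for efficient mechanisms (Makowski and Mezzetti, 1994; Williams, 1999). The sharing of marginal changes in proportion to risk tolerance is familiar from Wilson (1968). The second step of Lemma 3 is a comparison of risk attitudes in the manner of Pratt (1964). Lemma 4 is the tensorization inequality of Latała and Oleszkiewicz (2000).

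## 2 Framework

### 2.1 Setup

There are $n\ge2$ agents and $nq_0$ units of a divisible good, where $q_0>0$. An agent of type $r$ who receives $q\ge0$ units and pays $p$ has utility
$$rv(q)-p.$$
The function $v$ is four times continuously differentiable on $(0,\infty)$, with $v'>0>v''$. Its value at zero is the limit $v(0+)$, which may be $-\infty$. I call $v(q)$ the agent's *quality*.

Types are private and are drawn independently from a *prior* $G$. Throughout, a prior has a positive continuous density on an interval $[\underline r,\overline r]\subset(0,\infty)$.

**Example.** *Each agent sends jobs at rate one to his own line. A line with capacity $1+q$ has the M/M/1 delay $1/q$, and the good to be divided is spare capacity. If a delay $t$ costs type $r$ the amount $rt^\alpha$, with $\alpha>0$, then $v(q)=-q^{-\alpha}$.*

### 2.2 Outcomes

The maximal surplus at a profile $\mathbf r\in(0,\infty)^n$ is
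$$V(\mathbf r)=\max\Big\{\sum_i r_iv(q_i):\ q_i\ge0,\ \sum_iq_i=nq_0\Big\}.$$
The maximizer is unique and is called the *efficient allocation*. Let $Q(x;\mathbf y)$ be the quality it gives to an agent of type $x$ when the others have types $\mathbf y$. The function $V$ is symmetric, convex, and continuously differentiable, with $\partial V(x,\mathbf y)/\partial x=Q(x;\mathbf y)$.

A mechanism maps reported types into quantities and payments. It is *incentive-compatible* if truthful reporting is a Bayesian equilibrium. It is *budget-balanced* if payments sum to zero at every profile.

### 2.3 Pareto Improvements

The *equity benchmark* gives each agent $q_0$ at no charge. By strict concavity, it uniquely maximizes average quality, so there is friction.

Let $U_i(r)$ be agent $i$'s expected utility conditional on having type $r$. An *efficient Pareto improvement* is an incentive-compatible, budget-balanced mechanism that always selects the efficient allocation and satisfies
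$$U_i(r)\ge rv(q_0)\qquad\text{for every }i\text{ and every }r\in[\underline r,\overline r].\tag{PI}$$
Some types necessarily gain, because equal division is almost surely inefficient. The improvement is *strict* if every inequality in (PI) is strict.

### 2.4 Curvature Conditions

Let $T=-v'/v''$ denote risk tolerance.

**Condition 1 (Concavity).** *$T$ is concave on $(0,\infty)$.*

**Condition 2 (Slope).** *$T'\ge1/2$ on $(0,\infty)$.*

The ratio of prudence $-v'''/v''$ to risk aversion $-v''/v'$ equals $1+T'$. The conditions therefore say that this ratio is nonincreasing and at least $3/2$. They hold for $\sqrt q$, $\log q$, $\log(1+q)$, $q/(1+q)$, and $-1/q$. In general, they allow $T(q)-q/2$ to be any smooth, nonnegative, nondecreasing, concave function.

Say that *tolerance is unbounded* if $\limsup_{q\to\infty}T(q)=\infty$. This holds whenever relative risk aversion is bounded. It can fail only if marginal utility decays at least exponentially.

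## 3 Main Results

### 3.1 Statement and Discussion of Main Results

**Definition 1.** *Given $v$, a population size $n$ is* safe *if an efficient Pareto improvement exists for every $q_0$ and every prior.*

**Theorem 1.**

*(i) Under Conditions 1 and 2, every population size is safe. If in addition $T'>1/2$ everywhere and $v'(0+)=\infty$, the improvement can be made strict.*

*(ii) If infinitely many population sizes are safe, Condition 1 holds. If some population size is safe and tolerance is unbounded, Condition 2 holds.*

*In particular, when tolerance is unbounded, every population size is safe if and only if Conditions 1 and 2 hold.*

Under the two conditions, protecting every type costs no surplus at all. When they fail and tolerance is unbounded, part (ii) supplies some economy in which the two goals conflict. For power utility, they then conflict in every economy.

**Theorem 2.** *Let $v'(q)=q^{-\gamma}$ with $\gamma>0$. Fix any $n\ge2$, any $q_0$, and any prior.*

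*(i) If $\gamma<2$, there is a strict efficient Pareto improvement.*

*(ii) If $\gamma=2$, there is an efficient Pareto improvement, but no strict one.*

*(iii) If $\gamma>2$, there is none. Every efficient, incentive-compatible mechanism with no expected deficit violates (PI) for a positive measure of some agent's types.*

Part (iii) concerns the sign of the worst-off type's gain. The loss itself may be small.

**Example.** *Here $\gamma=1+\alpha$. Capacity can be priced efficiently without losers exactly when $\alpha\le1$. Linear waiting costs lie on the boundary.*

### 3.2 Proofs of Main Results

Write $z^{[k]}$ for $k$ copies of type $z$, and $\mathbf X_k$ for $k$ independent draws from a distribution $\nu$. Define
$$\Psi(\nu,z)=n\,\mathbf EV(z,\mathbf X_{n-1})-(n-1)\,\mathbf EV(\mathbf X_n)-V(z^{[n]}).\tag{1}$$
Note that $V(z^{[n]})=nzv(q_0)$.

**Lemma 1.** *Every efficient, incentive-compatible mechanism with no expected deficit satisfies*
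$$\sum_i\,[U_i(z)-zv(q_0)]\le\Psi(G,z)\qquad\text{for all }z\in[\underline r,\overline r].$$
*Some such mechanism is budget-balanced and gives each agent of type $z$ the gain $\Psi(G,z)/n$.*

*Proof.* By the envelope theorem (Milgrom and Segal, 2002), $U_i(z)=\mathbf EV(z,\mathbf X_{n-1})-d_i$ for constants $d_i$. With no expected deficit, expected utilities sum to at most $\mathbf EV(\mathbf X_n)$. Hence $\sum_id_i\ge(n-1)\mathbf EV(\mathbf X_n)$, which gives the inequality.

For the second claim, use the expected-externality mechanism of d'Aspremont and Gérard-Varet (1979). Put
$$e(x)=\mathbf E\big[V(x,\mathbf X_{n-1})-xQ(x;\mathbf X_{n-1})\big],\qquad p_i=\frac1{n-1}\sum_{j\ne i}e(r_j)-e(r_i).$$
Payments sum to zero. Up to a constant, each agent's expected payoff is the expected surplus induced by his report, so truth-telling is optimal. Finally, $d_i=\mathbf E\,e(X)=\frac{n-1}n\mathbf EV(\mathbf X_n)$. ∎

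Everything therefore turns on the sign of $\Psi$. Since $U_i$ is continuous, a negative value at one type implies losses for a positive measure of types.

**How agents interact.** Partition the agents into at least two groups, where group $i$ has $k_i$ members of type $e^{s_i}$. Suppose the efficient allocation is interior. Each member of group $i$ then receives the quantity $q_i$ solving $e^{s_i}v'(q_i)=e^\pi$, where $e^\pi$ is the market-clearing price. Put
$$T_i=T(q_i),\qquad \Sigma=\sum_ik_iT_i,\qquad w_i=k_iT_i/\Sigma .$$
Write $\partial_j$ for $\partial/\partial s_j$ and $\delta_{ij}$ for the Kronecker delta. Implicit differentiation gives
$$\partial_j\pi=w_j,\qquad \partial_jq_i=T_i(\delta_{ij}-w_j).\tag{2}$$
The effect of group 2 on the quality of group 1 is thus
$$-\partial_2v(q_1)=k_2e^{-s_1}J,\qquad\text{where }J=\frac{e^\pi T_1T_2}{\Sigma}>0.\tag{3}$$

Define $u_i=T'(q_i)-\frac12$ and $c_i=-T_iT''(q_i)$, which are nonnegative under Conditions 1 and 2. Also define
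$$\bar u=\sum_iw_iu_i,\qquad\sigma^2=\sum_iw_i(u_i-\bar u)^2,\qquad\beta=u_1+u_2-\bar u.$$

**Lemma 2.** *At an interior allocation,*
$$\frac{\partial_1\partial_2\log J}{w_1w_2}=\sum_{i\le2}\frac{(1-w_i)^2}{w_i}c_i+\sum_{i>2}w_ic_i+\beta+\beta^2+\big[\beta u_1+u_2(u_2-\bar u)-\sigma^2\big].\tag{4}$$
*Under Conditions 1 and 2, this is nonnegative whenever group 1 or group 2 has the lowest type. It is then positive if $T'>1/2$ everywhere.*

*Proof.* Identity (4) is derived in Appendix A.1. Its bracket equals $u_1^2+u_1u_2+u_2^2-\bar u(u_1+u_2)-\sigma^2$, which is symmetric in groups 1 and 2. So suppose that group 1 has the lowest type, and hence the lowest quantity.

The conditions then give $0\le u_i\le u_1$ for all $i$. Consequently $\beta\ge u_2\ge0$ and $\sigma^2\le\bar u(u_1-\bar u)$. The bracket is therefore at least
$$\beta u_1+u_2(u_2-\bar u)-\bar u(u_1-\bar u)=\beta(u_1-\bar u)+u_2^2\ge0.$$
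All other terms are nonnegative, and $\beta>0$ if $u_2>0$. ∎

The restriction on the order of types explains why the induction below fixes agents from the top down.

The next lemma is its key step. If an agent is indifferent between random rivals and rivals of his own type, then a higher type weakly prefers the nonrandom rivals.

**Lemma 3.** *Assume Conditions 1 and 2 and $v'(0+)=\infty$. Let $0<a\le z\le b$ and $1\le k\le n-1$. Let $\mathbf Y$ be a random vector in $[a,b]^k$, and let $\mathbf h$ be a list of $n-1-k$ types, each at least $b$. If*
$$\mathbf EQ(z;\mathbf Y,\mathbf h)=Q(z;z^{[k]},\mathbf h),$$
*then*
$$\mathbf EQ(x;\mathbf Y,\mathbf h)\le Q(x;z^{[k]},\mathbf h)\qquad\text{for every }x\in[z,b].$$
*The inequality is strict if $T'>1/2$ everywhere, $x>z$, and $Q(z;\mathbf Y,\mathbf h)$ is not almost surely constant.*

*Proof.* All efficient allocations are interior because $v'(0+)=\infty$. Write $H(x,y)=Q(x;y^{[k]},\mathbf h)$.

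*Step 1: replace the rivals by identical ones.* For $t\ge0$, define $\phi_t(q)\le q$ by $v'(\phi_t(q))=e^tv'(q)$. This is the new demand of an agent who demanded $q$ before the log price rose by $t$. Differentiation gives $\phi_t'(q)=T(\phi_t(q))/T(q)$, and so
$$(\log\phi_t')'(q)=\frac{T'(\phi_t(q))-T'(q)}{T(q)}\ge0.$$
Thus $\phi_t$ is convex.

Fix $\mathbf y\in[a,b]^k$. At the profile $(z,\mathbf y,\mathbf h)$, let the price be $e^\pi$, and let the $k$ rivals receive $q_1,\dots,q_k$ with mean $\bar q$. Let $\hat y=e^\pi/v'(\bar q)$, which lies in $[a,b]$. The same price clears the market at $(z,\hat y^{[k]},\mathbf h)$, so
$$Q(z;\mathbf y,\mathbf h)=H(z,\hat y).$$

For $x\ge z$, the price at $(x,\hat y^{[k]},\mathbf h)$ is $e^{\pi+t}$ for some $t\ge0$, by (2). At that price the original rivals demand $\sum_j\phi_t(q_j)\ge k\phi_t(\bar q)$. The clearing price at $(x,\mathbf y,\mathbf h)$ is therefore at least $e^{\pi+t}$, and
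$$Q(x;\mathbf y,\mathbf h)\le H(x,\hat y).$$

*Step 2: compare attitudes toward the remaining risk.* By (3), $K(x,y):=-\partial H(x,y)/\partial y$ equals $kJ/(xy)$. Here group 1 is the agent and group 2 consists of his $k$ rivals. For $x,y\in[a,b]$, one of these groups has the lowest type. Lemma 2 then shows that $K(x,y)/K(z,y)$ is nondecreasing in $y\in[a,b]$ for each $x\in[z,b]$.

Let $\lambda=K(x,z)/K(z,z)$. Then $K(x,\cdot)-\lambda K(z,\cdot)$ is nonpositive below $z$ and nonnegative above it. Integrating from $z$ to $y$ gives
$$H(x,y)-H(x,z)\le\lambda\,[H(z,y)-H(z,z)]\qquad\text{for all }y\in[a,b].$$

Substitute the random type $\hat Y$ that Step 1 assigns to $\mathbf Y$. The right side has expectation zero by hypothesis. Hence
$$\mathbf EQ(x;\mathbf Y,\mathbf h)\le\mathbf EH(x,\hat Y)\le H(x,z).$$
Under the additional assumptions, the ratio is strictly increasing and $\hat Y\ne z$ with positive probability. The last inequality is then strict. ∎

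**Proof of Theorem 1(i).** Assume $v'(0+)=\infty$. Appendix A.2 removes this assumption by approximation.

For $1\le m\le n$ and a list $\mathbf h$ of $n-m$ types, define
$$\Psi_m(\nu,z;\mathbf h)=m\,\mathbf EV(z,\mathbf X_{m-1},\mathbf h)-(m-1)\,\mathbf EV(\mathbf X_m,\mathbf h)-V(z^{[m]},\mathbf h).$$

*Claim.* Let $[a,b]\subset(0,\infty)$, and let every type in $\mathbf h$ be at least $b$. Then $\Psi_m(\nu,z;\mathbf h)\ge0$ for every probability measure $\nu$ on $[a,b]$ and every $z\in[a,b]$.

By Lemma 1, the case $m=n$ shows that $n$ is safe. The case $m=1$ holds because $\Psi_1=0$. Let $m\ge2$, and assume the claim for $m-1$.

Fix $[a,b]$ and $\mathbf h$, and suppress $\mathbf h$ from the notation. The function $\Psi_m$ is continuous in $(\nu,z)$ under the weak topology, on a compact domain. Let $(\nu,z)$ be a minimizer. It suffices to show that $\Psi_m\ge0$ there.

Let $a^*$ and $b^*$ be the smallest and largest points in the support of $\nu$. Put $F_j=\mathbf EV(\mathbf X_j,z^{[m-j]})$, so that
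$$\Psi_m=mF_{m-1}-(m-1)F_m-F_0 .$$

*Varying the type.* We have
$$\frac{\partial\Psi_m}{\partial z}=m\big[\mathbf EQ(z;\mathbf X_{m-1})-Q(z;z^{[m-1]})\big].$$
By (3), an agent's quality strictly decreases in each rival's type. The derivative is therefore negative for $z<a^*$ and positive for $z>b^*$. So the minimizing $z$ lies in $[a^*,b^*]$ and minimizes over all of $(0,\infty)$. It follows that
$$\mathbf EQ(z;\mathbf X_{m-1})=Q(z;z^{[m-1]}).\tag{5}$$

*Varying the distribution.* Define the continuous function
$$\Gamma(x)=\mathbf EV(x,z,\mathbf X_{m-2})-\mathbf EV(x,\mathbf X_{m-1}).$$
For $x\in[a,b]$, the derivative of $\Psi_m$ along $(1-\varepsilon)\nu+\varepsilon\delta_x$ at $\varepsilon=0$ is
$$m(m-1)\big[\Gamma(x)-(F_{m-1}-F_m)\big].$$
This is nonnegative by minimality, and its integral against $\nu$ is zero. It therefore vanishes on the support of $\nu$. In particular,
$$\Gamma(b^*)=F_{m-1}-F_m.\tag{6}$$

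*Fixing one agent at the top.* Apply the induction hypothesis on $[a^*,b^*]$, with $b^*$ appended to $\mathbf h$. After rearrangement, it reads
$$(m-1)\Gamma(b^*)\ge V(b^*,z^{[m-1]})-\mathbf EV(b^*,\mathbf X_{m-1}).$$
The right side equals
$$F_0-F_{m-1}+\int_z^{b^*}\big[Q(x;z^{[m-1]})-\mathbf EQ(x;\mathbf X_{m-1})\big]\,dx.$$
By (5) and Lemma 3, the integral is nonnegative. Together with (6), this gives
$$(m-1)(F_{m-1}-F_m)\ge F_0-F_{m-1},$$
which is $\Psi_m\ge0$. The claim follows.

For strictness, let $T'>1/2$ and suppose that $\Psi(G,z)=0$ for some $z\in[\underline r,\overline r]$. Then $(G,z)$ is a minimizer for $m=n$, so the argument above applies to it. Since $G$ is nondegenerate, (5) forces $z<\overline r$, and $Q(z;\mathbf X_{n-1})$ is not constant. The integral is then positive by Lemma 3. This gives $\Psi(G,z)>0$, a contradiction. ∎

**Proof of Theorem 1(ii).** Let $n$ be safe, and fix $q_0$. Every distribution on $[e^{-\eta},e^\eta]$ is a weak limit of priors on that interval. By Lemma 1 and continuity, $\Psi(\nu,1)\ge0$ for all such distributions $\nu$.

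Hold agents $3,\dots,n$ at type 1, suppress them, and treat every agent as a separate group. For small $\eta$ and $|s|,|t|\le\eta$, allocations are interior, and (3) gives
$$I(s,t):=V(e^s,1)+V(1,e^t)-V(e^s,e^t)-V(1,1)=\int_0^s\!\!\int_0^tJ(s_1,s_2)\,ds_2\,ds_1.\tag{7}$$

Take $\nu=(1-\varepsilon)\delta_1+\varepsilon\mu$, with $\mu$ supported on $\{e^{-\eta},e^\eta\}$. Expand (1) as a polynomial in $\varepsilon$. The constant and linear terms cancel, leaving
$$\Psi(\nu,1)=\binom n2\varepsilon^2\iint I(\log x,\log y)\,d\mu(x)\,d\mu(y)+O(\varepsilon^3).$$
The double integral must be nonnegative for every such $\mu$. Now $I(-\eta,\eta)$ is negative, while $I(\eta,\eta)$ and $I(-\eta,-\eta)$ are positive. Hence
$$I(-\eta,-\eta)\,I(\eta,\eta)-I(-\eta,\eta)^2\ge0.$$

The left side is the integral of $J(s,t)J(s',t')-J(s,t')J(s',t)$ over $s,t\in[-\eta,0]$ and $s',t'\in[0,\eta]$. If $\partial_1\partial_2\log J$ were negative at the origin, this integral would be negative for small $\eta$. So (4) is nonnegative at the origin.

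There all quantities equal $q_0$, $w_i=1/n$, $\sigma=0$, and $\beta=T'(q_0)-\frac12$. Substituting, and recalling that $q_0$ is arbitrary, we obtain
$$(2n-3)\,TT''\le T'(2T'-1)\qquad\text{on }(0,\infty).\tag{8}$$
If (8) holds for infinitely many $n$, then $T''\le0$, which is Condition 1.

For a single $n$, put $\theta=2/(2n-3)$. Inequality (8) says that $(T'-\frac12)T^{-\theta}$ is nonincreasing. Suppose that $T'(q^*)<\frac12$ at some $q^*$. Then, for some $\delta>0$,
$$T'\le\tfrac12-\delta T^\theta\qquad\text{on }[q^*,\infty).$$
On this interval, $T$ decreases whenever it exceeds $(2\delta)^{-1/\theta}$, so it is bounded. Unbounded tolerance therefore implies Condition 2. ∎

The impossibility result uses a known inequality (Latała and Oleszkiewicz, 2000; see also Boucheron et al., 2005). Appendix A.3 recalls its proof. Write $\mathbf E_i$ for expectation over the $i$th variable alone.

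**Lemma 4.** *Let $\Phi$ be continuous on a compact interval and twice continuously differentiable in its interior, with $\Phi''>0$ and $1/\Phi''$ concave. If $f$ is a function of $n$ independent random variables and takes values in that interval, then*
$$\mathbf E\Phi(f)-\Phi(\mathbf Ef)\le\sum_{i=1}^n\mathbf E\big[\Phi(f)-\Phi(\mathbf E_if)\big].$$

**Proof of Theorem 2.** Here $T(q)=q/\gamma$ and $v'(0+)=\infty$, so part (i) follows from Theorem 1.

Let $\gamma\ge2$ and $\kappa=\gamma-1$. Positive affine transformations of $v$ and changes in $q_0$ multiply $\Psi$ by a positive constant. We may therefore take $v(q)=-q^{-\kappa}$ and $q_0=1$.

Put $\xi_i=X_i^{1/\gamma}$, and let $M$ be the average of $\xi_1,\dots,\xi_n$. The efficient quantities are $\xi_i/M$, so $V=-nM^\gamma$. With $\zeta=z^{1/\gamma}$ and $M_\zeta=(\zeta+\xi_2+\dots+\xi_n)/n$,
$$\frac{\Psi(G,z)}n=\zeta^\gamma+(n-1)\,\mathbf EM^\gamma-n\,\mathbf EM_\zeta^\gamma.\tag{9}$$

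For $\gamma=2$, the right side simplifies to $\frac{n-1}n(\zeta-\mathbf E\xi_1)^2$. This is nonnegative and vanishes at one type in $[\underline r,\overline r]$. Lemma 1 gives part (ii).

For $\gamma>2$, put $f=M^\kappa$ and $\Phi(x)=x^{\gamma/\kappa}$. The exponent lies in $(1,2)$, so Lemma 4 applies. Choose $\zeta=(\mathbf Ef)^{1/\kappa}$, for which $z\in[\underline r,\overline r]$. Young's inequality gives
$$M_\zeta^\gamma\ge\gamma M_\zeta\,\mathbf E_1f-\kappa\,\Phi(\mathbf E_1f),\tag{10}$$
with equality only if $\mathbf E_1f=M_\zeta^\kappa$.

Writing $y=\xi_2+\dots+\xi_n$, equality requires
$$\big(\mathbf E_1(\xi_1+y)^\kappa\big)^{1/\kappa}-y=\zeta.$$
The derivative of the left side in $y$ is
$$\frac{\mathbf E_1(\xi_1+y)^{\kappa-1}}{\big(\mathbf E_1(\xi_1+y)^\kappa\big)^{(\kappa-1)/\kappa}}-1.$$
This is negative by Jensen's inequality, since $\kappa>1$ and $\xi_1$ is nondegenerate. Equality thus holds for at most one $y$, and (10) is almost surely strict.

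By symmetry, $\mathbf E[\xi_jf]=\mathbf E[Mf]=\mathbf E\Phi(f)$. Also $\zeta\,\mathbf Ef=\zeta^\gamma=\Phi(\mathbf Ef)$. Taking expectations in (10) yields
$$n\,\mathbf EM_\zeta^\gamma>\gamma\,\Phi(\mathbf Ef)+\gamma(n-1)\,\mathbf E\Phi(f)-n\kappa\,\mathbf E\Phi(\mathbf E_1f).$$
Substituting into (9) and using Lemma 4 with the symmetry of $f$,
$$\frac{\Psi(G,z)}n<\kappa\Big\{\mathbf E\Phi(f)-\Phi(\mathbf Ef)-n\,\mathbf E\big[\Phi(f)-\Phi(\mathbf E_1f)\big]\Big\}\le0.$$
Lemma 1 gives part (iii). ∎

## 4 Applications

### 4.1 Waiting in Line

Return to the running example, and let a delay $t=1/q$ cost type $r$ the amount $rC(t)$. Assume that $C$ is four times continuously differentiable on $(0,\infty)$, with $C'>0$ and $C''\ge0$. Assume also that $t^2C''(t)/C'(t)\to0$ as $t\to0$. Convex increasing powers, polynomials, and exponentials all qualify.

**Proposition 1.** *Fix any $n\ge2$. An efficient Pareto improvement exists for every level of spare capacity and every prior if and only if $C$ is affine.*

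*Proof.* With $v(q)=-C(1/q)$,
$$\frac1{T(q)}=\frac2q+\frac{t^2C''(t)}{C'(t)}.$$
Thus tolerance is unbounded and $T(q)\le q/2$. If $n$ is safe, Theorem 1(ii) gives $T'\ge1/2$, and so $T(q)\ge q/2$. Hence $C''=0$. The converse is Theorem 2(ii). ∎

With M/M/1 delays, then, any convexity in waiting costs makes efficiency and (PI) incompatible for some capacity and prior.

### 4.2 Two-Person Partnerships

For two agents, the characterization needs no assumption on the growth of $T$, and it allows a cap on quantities. Let quantities lie between $0$ and $q_{\max}\le\infty$. Impose the differentiability and sign assumptions of Section 2.1 on $(0,q_{\max})$, and let $v$ be continuous at $q_{\max}$ if the cap is finite. The *Schwarzian derivative* of $v$ is
$$\mathcal Sv=\frac{v'''}{v'}-\frac32\Big(\frac{v''}{v'}\Big)^2=\frac{T'-\frac12}{T^2}.$$

**Proposition 2.** *With two agents, an efficient Pareto improvement exists for every $q_0\in(0,q_{\max})$ and every prior if and only if $\mathcal Sv$ is nonincreasing.*

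The proof is in Appendix A.4. The condition holds for $v(q)=1-e^{-q}$, and for quadratic utility up to its satiation point.

### 4.3 Types That Shift Marginal Utility

Suppose instead that utility is $rq+v(q)-p$, with $q\in[0,q_{\max}]$ and $q_{\max}<\infty$. Let $v$ be continuous, and four times continuously differentiable with $v''<0$ in the interior. The benchmark utility in (PI) is now $rq_0+v(q_0)$. This is the linear partnership model with a common convex cost of dispersion added.

**Proposition 3.** *In this model, an efficient Pareto improvement exists for every $n\ge2$, every $q_0\in(0,q_{\max})$, and every prior if and only if $-1/v''$ is concave.*

The proof is in Appendix A.5. Here $-1/v''$ measures the response of demand to price, so the condition is the counterpart of Condition 1. No slope condition arises.

## 5 Concluding Remarks

Friction does not by itself force a choice between full efficiency and protecting every type. When tolerance is unbounded, that choice can always be avoided exactly when tolerance is concave with slope at least $1/2$. For power utility, the dividing line is relative risk aversion two, regardless of the prior and the number of agents.

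The characterization is incomplete in one respect. With utility $rv(q)-p$ and three or more agents, I have no general sufficiency result when tolerance is bounded or a cap on quantities binds. Inequality (8) remains necessary at interior quantities in those cases. I do not know whether imposing it for all $n$ is sufficient.

## References

Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart (2005): "Moment Inequalities for Functions of Independent Random Variables," *Annals of Probability*, 33, 514–560.

Cramton, P., R. Gibbons, and P. Klemperer (1987): "Dissolving a Partnership Efficiently," *Econometrica*, 55, 615–632.

d'Aspremont, C., and L.-A. Gérard-Varet (1979): "Incentives and Incomplete Information," *Journal of Public Economics*, 11, 25–45.

Gershkov, A., and P. Schweinzer (2010): "When Queueing Is Better Than Push and Shove," *International Journal of Game Theory*, 39, 409–430.

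Kang, Z. Y., and P. Dworczak (2026): "Pareto-Improving Pricing: Why 3 Is Better Than 2," arXiv preprint.

Latała, R., and K. Oleszkiewicz (2000): "Between Sobolev and Poincaré," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1745, 147–168.

Loertscher, S., and L. M. Marx (2024): "Mergers, Remedies, and Incomplete Information," working paper.

Lu, H., and J. Robert (2001): "Optimal Trading Mechanisms with Ex Ante Unidentified Traders," *Journal of Economic Theory*, 97, 50–80.

Makowski, L., and C. Mezzetti (1994): "Bayesian and Weakly Robust First Best Mechanisms: Characterizations," *Journal of Economic Theory*, 64, 500–519.

McAfee, R. P. (1991): "Efficient Allocation with Continuous Quantities," *Journal of Economic Theory*, 53, 51–74.

Milgrom, P., and I. Segal (2002): "Envelope Theorems for Arbitrary Choice Sets," *Econometrica*, 70, 583–601.

Myerson, R. B., and M. A. Satterthwaite (1983): "Efficient Mechanisms for Bilateral Trading," *Journal of Economic Theory*, 29, 265–281.

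Pratt, J. W. (1964): "Risk Aversion in the Small and in the Large," *Econometrica*, 32, 122–136.

Salant, Y., and R. Siegel (2016): "Reallocation Costs and Efficiency," *American Economic Journal: Microeconomics*, 8, 203–227.

Schweizer, U. (2006): "Universal Possibility and Impossibility Results," *Games and Economic Behavior*, 57, 73–85.

Segal, I., and M. D. Whinston (2011): "A Simple Status Quo That Ensures Participation (with Application to Efficient Bargaining)," *Theoretical Economics*, 6, 109–125.

Segal, I., and M. D. Whinston (2016): "Property Rights and the Efficiency of Bargaining," *Journal of the European Economic Association*, 14, 1287–1328.

Williams, S. R. (1999): "A Characterization of Efficient, Bayesian Incentive Compatible Mechanisms," *Economic Theory*, 14, 155–180.

Wilson, R. (1968): "The Theory of Syndicates," *Econometrica*, 36, 119–132.

## Appendix A: Omitted Proofs

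### A.1 Proof of Identity (4)

From (2),
$$\partial_j\log T_i=(u_i+\tfrac12)(\delta_{ij}-w_j),\qquad \partial_j\log\Sigma=w_j(u_j-\bar u),\qquad \partial_ju_i=-c_i(\delta_{ij}-w_j).$$
Since $\log J=\pi+\log T_1+\log T_2-\log\Sigma$,
$$\partial_1\log J=\tfrac12+u_1-w_1(2u_1+u_2-\bar u).$$

With $\bar c=\sum_iw_ic_i$, the same formulas give $\partial_2w_1=-w_1w_2(\frac12+\beta)$ and
$$\begin{aligned}\partial_2\bar u&=\sum_iw_i\,\partial_2u_i+\sum_iw_i(u_i-\bar u)\,\partial_2\log T_i\\&=w_2\big[\bar c-c_2+(u_2+\tfrac12)(u_2-\bar u)-\sigma^2\big].\end{aligned}$$

Differentiating $\partial_1\log J$ with respect to $s_2$ now yields
$$\begin{aligned}\frac{\partial_1\partial_2\log J}{w_1w_2}={}&c_1\Big(\frac1{w_1}-2\Big)+c_2\Big(\frac1{w_2}-2\Big)+\bar c\\&+(\tfrac12+\beta)(u_1+\beta)+(u_2+\tfrac12)(u_2-\bar u)-\sigma^2.\end{aligned}$$
The first line equals the two sums in (4). In the second line, the terms carrying the factor $\frac12$ sum to $\beta$. This gives (4). ∎

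### A.2 Theorem 1(i) With Corner Solutions

Assume Conditions 1 and 2. The function $g(q)=T(q)-q/2$ is concave and nondecreasing. It is nonnegative because $T(0+)\ge0$. For $\varepsilon>0$, define
$$T_\varepsilon(q)=\frac q2+\frac{q\,g(q)}{q+\varepsilon g(q)}.$$
The map $(q,g)\mapsto qg/(q+\varepsilon g)$ is concave and nondecreasing in each argument for $q>0$ and $g\ge0$. So $T_\varepsilon$ satisfies both conditions. Moreover, $T_\varepsilon(q)\le(\frac12+\frac1\varepsilon)q$, and $T_\varepsilon\uparrow T$ as $\varepsilon\downarrow0$.

Define $v_\varepsilon$ by $v_\varepsilon(q_0)=v(q_0)$ and
$$v_\varepsilon'(q)=v'(q_0)\exp\Big(-\int_{q_0}^q\frac{dx}{T_\varepsilon(x)}\Big).$$
It has risk tolerance $T_\varepsilon$, and $v_\varepsilon'(0+)=\infty$. The proof in the text therefore applies to it.

As $\varepsilon\downarrow0$, $v_\varepsilon'$ increases to $v'$ above $q_0$ and decreases to $v'$ below $q_0$. Hence $v_\varepsilon\uparrow v$ on $(0,\infty)$. Maximal surplus is a supremum over strictly positive allocations, so it increases to $V$. It is bounded below by $v(q_0)\sum_ir_i$. Monotone convergence in (1) gives $\Psi\ge0$ for $v$. ∎

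### A.3 Proof of Lemma 4

By continuity, we may shrink $f$ toward an interior point and assume that it stays away from the endpoints. Define
$$B(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y)=\int_0^1(1-t)(x-y)^2\,\Phi''(y+t(x-y))\,dt.$$
Since $1/\Phi''$ is positive and concave, $(h,y)\mapsto h^2\Phi''(y)$ is jointly convex. So is $B$.

Let $f_i$ be the expectation of $f$ given the first $i$ variables. By independence, the expectation of $(f,\mathbf E_if)$ given those variables is $(f_i,f_{i-1})$. Jensen's inequality gives
$$\mathbf E[\Phi(f_i)-\Phi(f_{i-1})]=\mathbf EB(f_i,f_{i-1})\le\mathbf EB(f,\mathbf E_if)=\mathbf E[\Phi(f)-\Phi(\mathbf E_if)].$$
Summing over $i$ completes the proof. ∎

### A.4 Proofs for Section 4.2

Lemma 1 is unaffected by a cap, and the derivation of (8) is local. For $n=2$, inequality (8) says that $\mathcal Sv$ is nonincreasing. This proves necessity.

For sufficiency, let the types be $e^s\ge e^t$. The efficient quantities are $q_1=q_0+d$ and $q_2=q_0-d$, where $d\ge0$ is a continuous nondecreasing function of $s-t$. Once a corner is reached, $d$ stays constant.

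Put $\varphi=(v')^{-1/2}$, so that $1/T=2\varphi'/\varphi$ and $\varphi''/\varphi=-\mathcal Sv/2$. At interior allocations,
$$J(s,t)=\frac{e^{(s+t)/2}}{2\,[\varphi'(q_1)\varphi(q_2)+\varphi(q_1)\varphi'(q_2)]}.$$
The derivative of the denominator in $d$ is
$$\varphi(q_1)\varphi(q_2)\,[\mathcal Sv(q_2)-\mathcal Sv(q_1)]\ge0.$$
Set $J=0$ at corners. Then $J(s,t)=e^{(s+t)/2}\omega(|s-t|)$, where $\omega$ is bounded, nonnegative, and nonincreasing. Equation (7) holds for all $s$ and $t$, because quality is continuous and piecewise continuously differentiable in the rival's type.

By homogeneity of $V$, rescale types so that $z=1$. Define $\psi(s)=e^{s/2}(1-G(e^s))$ for $s>0$ and $\psi(s)=-e^{s/2}G(e^s)$ for $s<0$. By (1), (7), and Fubini's theorem,
$$\Psi(G,1)=\mathbf EI(\log X_1,\log X_2)=\iint\omega(|s-t|)\,\psi(s)\psi(t)\,ds\,dt.$$

Up to a null set, $\omega$ is a nonnegative mixture of indicators of intervals $[0,\ell)$ with $\ell\le\infty$. It suffices to treat one such indicator. Let
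$$P=\int_0^\ell\psi(s)\,ds,\qquad N=\int_{-\ell}^0|\psi(s)|\,ds.$$
Pairs $(s,t)$ of the same sign contribute at least $P^2+N^2$. Pairs of opposite signs contribute at least $-2PN$. The total is nonnegative, and Lemma 1 completes the proof. ∎

### A.5 Proofs for Section 4.3

Now $V(\mathbf r)$ is the maximum of $\sum_i[r_iq_i+v(q_i)]$ over feasible allocations. Define $\Psi$ by (1). Lemma 1 holds for the new benchmark by the same proof, with $e(x)$ the expected utility that the others derive from the good.

*Sufficiency.* Let $\Phi=-v$, and let $q_1,\dots,q_n$ be the efficient quantities at $\mathbf X_n$. By symmetry, $\mathbf Eq_1=q_0$. The allocation $(\mathbf E_1q_1,\dots,\mathbf E_1q_n)$ is feasible and depends only on $X_2,\dots,X_n$. Using it at the profile $(z,X_2,\dots,X_n)$ gives
$$\frac{\Psi(G,z)}n\ge\sum_{j\ge2}\mathbf E\big[\Phi(q_j)-\Phi(\mathbf E_1q_j)\big]-\big[\mathbf E\Phi(\mathbf E_1q_1)-\Phi(q_0)\big].$$
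Exchanging agents 1 and $j$ turns the $j$th summand into $\mathbf E[\Phi(q_1)-\Phi(\mathbf E_jq_1)]$. The right side therefore equals
$$\sum_{j=1}^n\mathbf E\big[\Phi(q_1)-\Phi(\mathbf E_jq_1)\big]-\big[\mathbf E\Phi(q_1)-\Phi(\mathbf Eq_1)\big].$$
This is nonnegative by Lemma 4.

*Necessity.* Put $T=-1/v''$ and $s_i=r_i-1$, and let $\pi$ be the price itself. Equations (2) hold as written, and hence so does (4). For two individual agents, the interaction $-\partial_1\partial_2V$ is now $T_1T_2/\Sigma=e^{-\pi}J$.

Repeat the proof of Theorem 1(ii) with types $1\pm\eta$. It shows that $\partial_1\partial_2(\log J-\pi)\ge0$ at the symmetric profile. There $\partial_1\partial_2\pi=\partial_2w_1=-w_1w_2T'(q_0)$. In place of (8), we obtain
$$(2n-3)\,TT''\le2(T')^2.$$
Since this holds for every $n$, we have $T''\le0$. ∎
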